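\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\Ineff}{\operatorname{Ineff}}

\title{One Quadratic, Two Guarantees:\\ A Short Proof for Faithfulness-Aware Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model writing a chain of thought may depend on earlier steps that do not logically support the current one. Liu, Zhang and Lei (2026) measure this dependence by a sum of token-level KL divergences and prove that an inexpensive fine-tuning objective controls it. Their theorem has two assertions: the objective agrees with a regularized likelihood up to $O(\alpha^{3/2})$, where $\alpha$ is the regularization weight, and its maximizer is nearly as faithful as the best exact fit to the data. We give a short, self-contained proof with the same hypotheses and constants. Normalizing the objective token by token produces a probability distribution, and Gibbs' inequality for that distribution says that a certain quadratic polynomial is nonnegative. Its discriminant gives the first assertion, and its value at $\alpha$ gives the second. A few further lines improve the remainder to $o(\alpha^{3/2})$.
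\end{abstract}

\section{Introduction}
\label{sec:intro}

Chain-of-thought (CoT) prompting leads a language model to write out intermediate steps before it answers \citep{wei2022}. Each step follows logically from some of its predecessors, but the model generates it while reading all of them. \citet{liu2026} call the dependence on the remaining steps \emph{unfaithful} and measure it by a quantity $D_1^\tau$. Evaluating $D_1^\tau$ takes a sum over the vocabulary at every position. They therefore modify rejection sampling fine-tuning (RFT) to maximize a weighted average of two log-likelihoods, one computed from the full history and one from the supporting steps alone. Why should this control $D_1^\tau$?

The difficulty is a mismatch of expectations. The objective averages a log-likelihood ratio over tokens drawn from the \emph{data}, whereas $D_1^\tau$ averages it over tokens drawn from the \emph{model}. The main theorem of \citet[Theorem~1]{liu2026} shows that this mismatch is small at the optimum. Its proof bounds the mismatch at each position by the square root of a divergence, assembles these square roots over a trajectory of random length, and finally removes the square root again to reach the second assertion.

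We replace these estimates by one auxiliary sampler. Its token probabilities multiply, so passing from tokens to trajectories only requires taking a logarithm. Our contributions are the following:
\begin{itemize}
\item We prove both assertions of the theorem from a single nonnegative quadratic. The only analytic inputs are Taylor's theorem and $\log x\ge 1-1/x$.
\item We recover the original constants for every $\alpha\in(0,1)$, and show that the remainder is $o(\alpha^{3/2})$ without further assumptions.
\end{itemize}

\begin{table}[t]
\centering
\caption{\footnotesize Ingredients of the two proofs of the faithfulness theorem.}
\label{tab:comparison}
\vspace{4pt}
\small
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \citet{liu2026} & \textbf{This paper}\\
\midrule
Comparison with an exact fit & $\checkmark$ & $\checkmark$\\
Gibbs' inequality (nonnegativity of KL) & $\checkmark$ & $\checkmark$\\
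Completing a square (AM--GM or discriminant) & $\checkmark$ & $\checkmark$\\
\midrule
Total variation bound for token conditionals of the data & $\checkmark$ & \\
Pinsker's inequality & $\checkmark$ & \\
Cauchy--Schwarz across positions & $\checkmark$ & \\
Jensen's inequality across trajectories & $\checkmark$ & \\
Chain rule for KL & $\checkmark$ & \\
\midrule
Taylor bound for the normalizer of a sampler & & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

The framework, the objectives and Theorems~\ref{thm:faith} and~\ref{thm:eff} below are due to \citet{liu2026}, who also survey CoT faithfulness and efficiency. Theirs is the only earlier proof known to us, and Table~\ref{tab:comparison} compares it with ours. We keep their idea of testing the maximizer against an exact fit.

Our sampler is known as a decoding method. \citet{whitammer2022} generate text from log-linear mixtures of long-context and short-context predictions, under the name \emph{coherence boosting}. The closest precedent for its use in a proof is \citet{braverman2020}. They tilt a language model along one parameter and show that a mismatch of expectations permits a quadratic gain in cross-entropy (their Lemma~4.3 and Corollary~4.5). They also tilt by a limited-memory model to bound dependence on the distant past (their Theorem~5.1). We apply this calibration idea with the tilt that the fine-tuning objective itself supplies.

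The underlying inequalities are classical. Our Taylor bound is a case of the lemma of \citet{hoeffding1963}. The duality between such exponential-moment bounds and square-root entropy bounds is developed by \citet{bobkov1999} and \citet[Chapter~4]{boucheron2013}. Normalized geometric mixtures also underlie the variational formula for R\'enyi divergence \citep[Theorem~30]{vanerven2014}. These works are cited for credit, and none of their results is assumed.

\section{A Single Inequality for Both Guarantees}
\label{sec:framework}

\subsection{Notation and Scores}
\label{sec:notation}

\paragraph{Notation.}
For a problem $q$, a trajectory $\bt=(a_1,\ldots,a_n,y)$ consists of reasoning steps and an answer. It is generated token by token over a finite vocabulary, and no complete trajectory is a proper prefix of another. A \emph{position} $s$ consists of $q$ and the text preceding a scored token; fixed template text counts as context. We write $s\in\bt$ for the positions along $\bt$, and $v_s$ for the token of $\bt$ at $s$. The retained training pairs $(q,\bt)$ have distribution $p$, with expectation $\E_p$.

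\paragraph{Graph views.}
The semantic reasoning graph $H$ assigns to each step $a_i$ a set $\sigma(a_i)$ of earlier steps that support it, and likewise a set $\sigma(y)$ to the answer. At the position $s$ of the $t$-th token of $a_i$, put
\[
f_s:=p_\theta(\cdot\mid q,a_{\le i-1},a_{i,\le t-1}),\quad
h_s:=p_\theta(\cdot\mid q,\sigma(a_i),a_{i,\le t-1}),\quad
b_s:=p_\theta(\cdot\mid q,a_{i,\le t-1}).
\]
The answer is treated as step $n+1$. As in \citet{liu2026}, these distributions are determined by $\theta$ and the position $s$ (see Appendix~\ref{app:discussion}). The full and semantic likelihoods are
\[
p_\theta^F(\bt\mid q):=\prod_{s\in\bt}f_s(v_s),
\qquad
p_\theta^H(\bt\mid q):=\prod_{s\in\bt}h_s(v_s).
\]

\begin{definition}[Response-level scores of \citealp{liu2026}]
\label{def:scores}
The unfaithful dependence of $\bt$ is
\[
D_1^\tau(\theta):=\sum_{s\in\bt}\KL(f_s\,\|\,h_s).
\]
A step is \emph{off-path} if $H$ has no directed path from it to the answer. The inefficiency $\Ineff(\bt)\in[0,1]$ is the fraction of $\sum_{s\in\bt}[\KL(f_s\|h_s)+\KL(h_s\|b_s)]$ contributed by off-path steps, with $0/0:=0$.
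\end{definition}

\subsection{The Objective as a Sampler}
\label{sec:sampler}

For $\alpha\in(0,1)$, faithfulness-aware RFT maximizes
\[
J_\alpha(\theta):=\E_p\Big[\log\Big(p_\theta^F(\bt\mid q)^{1-\alpha}\,p_\theta^H(\bt\mid q)^{\alpha}\Big)\Big].
\]
Three averages matter: the fitting error, the penalty actually applied, and the intended penalty. They are, respectively,
\begin{equation}
\label{eq:KRU}
K(\theta):=\E_p\Big[\log\frac{p(\bt\mid q)}{p_\theta^F(\bt\mid q)}\Big],\qquad
R(\theta):=\E_p\Big[\log\frac{p_\theta^F(\bt\mid q)}{p_\theta^H(\bt\mid q)}\Big],\qquad
U(\theta):=\E_p\big[D_1^\tau(\theta)\big].
\end{equation}
We have $J_\alpha=\E_p[\log p(\bt\mid q)]-K-\alpha R$, and the first term is a finite constant when lengths are bounded. Maximizing $J_\alpha$ therefore means minimizing $K+\alpha R$.

Now allow any real weight $\lambda$, and sample each token with probability proportional to $f_s^{1-\lambda}h_s^{\lambda}$. The divergence between the data and this sampler is a nonnegative function of $\lambda$. At $\lambda=0$ it has value $K$ and slope $R-U$, which is exactly the mismatch to be controlled. If its second derivative is at most $2c$, then
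\[
K+\lambda(R-U)+c\lambda^2\ge0\qquad\text{for all }\lambda\in\mathbb R.
\]

\subsection{Consequences for Fine-Tuning}

\paragraph{Faithfulness-aware RFT.}
Theorem~\ref{thm:faith} in Appendix~\ref{app:faith} states the two guarantees, and the complete proof follows it. Optimality gives $K=O(\alpha)$, so the discriminant of the quadratic gives $\alpha(U-R)=O(\alpha^{3/2})$. At $\lambda=\alpha$, the quadratic contains the minimized quantity $K+\alpha R$ and hence bounds $U$ directly.

\paragraph{Efficiency-aware RFT.}
This method fits the distribution $p_Y$ obtained from $p$ by deleting all off-path steps. Theorem~\ref{thm:eff} in Appendix~\ref{app:eff} bounds the expected inefficiency by the fitting error. Its original proof is already short. We include it because it is a one-line consequence of the same form of Gibbs' inequality.

\section{What Makes the Proof Shorter?}
\label{sec:why}

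The central estimate of \citet{liu2026} is $|R-U|\le2\sqrt{cK}$, which is equivalent to nonnegativity of our quadratic. The saving comes from proving it in the quadratic form. Square roots do not add, so the original route needs Cauchy--Schwarz and Jensen's inequality to collect them, followed by the chain rule to identify the result as $K$. Logarithms of normalizers do add, and they do so on each trajectory separately. In particular, we never factor $p$ into token conditionals. Even the identity $R=U$ at an exact fit comes from the discriminant.

No work is moved into a citation. For a single token and an arbitrary bounded tilt, our calculation is a standard proof of Pinsker's inequality. The estimate for whole trajectories thus takes about as much work as the one-token inequality that the original proof quotes at its start.

\section{Conclusion and Discussion}

Both guarantees for faithfulness-aware RFT follow from the fact that no sampler, including the one built from the objective, predicts the data better than the data distribution does. The limitations of the original theorem remain: it concerns global maximizers, requires an exact fit to exist, and assumes bounded likelihood ratios. The improvement to $o(\alpha^{3/2})$ in Corollary~\ref{cor:little} holds for each fixed model family and data distribution, and we claim no uniform rate for it.

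\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Additional Discussion}
\label{app:discussion}

\paragraph{May the support depend on the token being predicted?}
\citet{liu2026} define $H$ on the random steps, so that $p_\theta^H$ is a distribution, and their proof treats $h_s$ as fixed once the preceding context is given. Section~\ref{sec:notation} makes this convention explicit. Every proof needs it, because the statement can fail without it.

To see this, take a family with a single parameter value, and let $a_1,a_2,y$ be single bits. Let all predictions be uniform, except that the prediction of $y$ from $a_2$ alone is $(1/4,3/4)$. Put $p=p_\theta^F$. Suppose we choose $\sigma(y)=\{a_2\}$ when $y=0$ and $\sigma(y)=\{a_1,a_2\}$ when $y=1$. Lengths and ratios are bounded, but $R=\frac14\log4$ and $U=\frac14\log\frac43$. The remainder $\alpha(U-R)=-\frac{\alpha}{4}\log3$ is then not $O(\alpha^{3/2})$.

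\section{Proofs}
\label{app:proofs}

We use Gibbs' inequality in the following form. If $P$ is a probability distribution with support $S$, and $G\ge0$ on $S$, then applying $\log x\ge1-1/x$ to each term gives
\begin{equation}
\label{eq:gibbs}
\sum_{\bt\in S}P(\bt)\log\frac{P(\bt)}{G(\bt)}\;\ge\;1-\sum_{\bt\in S}G(\bt).
\end{equation}

\subsection{Statement and Proof for Faithfulness-Aware RFT}
\label{app:faith}

\begin{theorem}[\citealp{liu2026}, Theorem~1]
\label{thm:faith}
Suppose that every trajectory has at most $T$ scored positions, and that $1/M\le h_s(v)/f_s(v)\le M$ for all parameters, positions and tokens, where $T$ and $M\ge1$ are finite. Suppose also that there is an \emph{exact fit}, that is, a parameter with $p_\theta^F=p$ conditionally on $q$. For $\alpha\in(0,1)$, let $\theta_\alpha$ maximize $J_\alpha$. Then
\begin{equation}
\label{eq:first}
J_\alpha(\theta_\alpha)=\E_p\big[\log p_{\theta_\alpha}^F(\bt\mid q)\big]-\alpha\,\E_p\big[D_1^\tau(\theta_\alpha)\big]+\rho_\alpha,
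\qquad
|\rho_\alpha|\le2T(\log M)^{3/2}\alpha^{3/2},
\end{equation}
and
\begin{equation}
\label{eq:second}
\E_p\big[D_1^\tau(\theta_\alpha)\big]\le\inf_{\theta:\,p_\theta^F=p}\E_p\big[D_1^\tau(\theta)\big]+\frac{\alpha T(\log M)^2}{2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $L:=\log M$ and $c:=TL^2/2$, and let $K,R,U$ be as in \eqref{eq:KRU}. The hypotheses give $|R|\le TL$ and $0\le U\le TL$.

\medskip\noindent\emph{The quadratic.}
Fix $\theta$ with $K(\theta)<\infty$. For $\lambda\in\mathbb R$ let
\[
Z_s(\lambda):=\sum_v f_s(v)^{1-\lambda}h_s(v)^{\lambda}.
\]
Each differentiation multiplies the $v$-th term by $\log(h_s(v)/f_s(v))\in[-L,L]$. Hence $\log Z_s$ has value $0$ and slope $-\KL(f_s\|h_s)$ at $\lambda=0$, and $(\log Z_s)''\le Z_s''/Z_s\le L^2$ everywhere. Taylor's theorem, summed over the at most $T$ positions of $\bt$, gives
\begin{equation}
\label{eq:taylor}
\sum_{s\in\bt}\log Z_s(\lambda)\le-\lambda D_1^\tau(\theta)+c\lambda^2 .
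\end{equation}
Given $q$, draw successive tokens from the distributions $f_s^{1-\lambda}h_s^{\lambda}/Z_s(\lambda)$. This sampler outputs $\bt$ with probability
\[
G(\bt\mid q)=\frac{p_\theta^F(\bt\mid q)^{1-\lambda}\,p_\theta^H(\bt\mid q)^{\lambda}}{\prod_{s\in\bt}Z_s(\lambda)},
\]
so $\sum_{\bt}G(\bt\mid q)\le1$. By \eqref{eq:gibbs} and \eqref{eq:taylor},
\begin{equation}
\label{eq:quadratic}
0\le\E_p\Big[\log\frac{p(\bt\mid q)}{G(\bt\mid q)}\Big]
=K+\lambda R+\E_p\Big[\sum_{s\in\bt}\log Z_s(\lambda)\Big]
\le K+\lambda(R-U)+c\lambda^2 .
\end{equation}
This holds for every real $\lambda$, so the discriminant is nonpositive:
\begin{equation}
\label{eq:disc}
(R-U)^2\le4cK .
\end{equation}

\medskip\noindent\emph{Optimality.}
An exact fit has $K=0$, and hence $R=U$ by \eqref{eq:disc}. Let $U_*$ denote the infimum in \eqref{eq:second}. Since $\theta_\alpha$ minimizes $K+\alpha R$, comparison with all exact fits gives
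\begin{equation}
\label{eq:opt}
K(\theta_\alpha)+\alpha R(\theta_\alpha)\le\alpha U_* .
\end{equation}

\medskip\noindent\emph{The two assertions.}
Evaluate $K,R,U$ at $\theta_\alpha$. By \eqref{eq:opt}, $K\le2\alpha TL$. By definition, $\rho_\alpha=\alpha(U-R)$. Thus \eqref{eq:disc} gives
\[
\rho_\alpha^2\le4c\alpha^2K\le4T^2L^3\alpha^3,
\]
which is \eqref{eq:first}. Taking $\lambda=\alpha$ in \eqref{eq:quadratic} and using \eqref{eq:opt} gives
\[
\alpha U\le K+\alpha R+c\alpha^2\le\alpha U_*+c\alpha^2,
\]
which is \eqref{eq:second}.
\end{proof}

The bound on $\rho_\alpha$ is the one that the original proof obtains for $\alpha\le1/2$. The following refinement uses the usual monotonicity argument for penalty methods.

\begin{corollary}
\label{cor:little}
Under the hypotheses of Theorem~\ref{thm:faith}, $\rho_\alpha=o(\alpha^{3/2})$ as $\alpha\downarrow0$.
\end{corollary}

\begin{proof}
Let $m(\alpha):=\min_\theta\{K(\theta)/\alpha+R(\theta)\}$, which is attained at $\theta_\alpha$. Since $K\ge0$, the function $m$ is nonincreasing, and $m\le U_*$ by \eqref{eq:opt}. It therefore has a finite limit as $\alpha\downarrow0$. For $\alpha<1/2$, using $\theta_\alpha$ as a competitor at $2\alpha$ gives $m(2\alpha)\le m(\alpha)-K(\theta_\alpha)/(2\alpha)$. Hence
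\[
K(\theta_\alpha)\le2\alpha\big(m(\alpha)-m(2\alpha)\big)=o(\alpha),
\]
and $\rho_\alpha^2\le4c\alpha^2K(\theta_\alpha)=o(\alpha^3)$.
\end{proof}

\subsection{Statement and Proof for Efficiency-Aware RFT}
\label{app:eff}

\begin{theorem}[\citealp{liu2026}, Theorem~2]
\label{thm:eff}
Every parameter $\theta$ satisfies
\[
\E_{q\sim p(q),\;\bt\sim p_\theta^F(\cdot\mid q)}\big[\Ineff(\bt)\big]
\le
\E_{q\sim p(q)}\Big[\KL\big(p_Y(\cdot\mid q)\,\big\|\,p_\theta^F(\cdot\mid q)\big)\Big].
\]
\end{theorem}

\begin{proof}
Fix $q$ and let $S$ be the support of $p_Y(\cdot\mid q)$. As the original proof observes, $\Ineff$ vanishes on $S$, where no step is off-path, and is at most $1$ elsewhere. By \eqref{eq:gibbs},
\[
\E_{\bt\sim p_\theta^F(\cdot\mid q)}\big[\Ineff(\bt)\big]
\le1-\sum_{\bt\in S}p_\theta^F(\bt\mid q)
\le\KL\big(p_Y(\cdot\mid q)\,\big\|\,p_\theta^F(\cdot\mid q)\big).
\]
Averaging over $q$ completes the proof.
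\end{proof}

\end{document}
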